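\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\D}{\mathbf{D}}

\title{Exact Andreev Reflection Statistics of a Chaotic\\
Normal--Superconducting Junction\\ with Broken Time--Reversal Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chaotic cavity is joined to a superconductor and to a normal electrode by
ideal leads with $W_1$ and $W_2$ spin--degenerate modes. Argaman and Zee found
its average conductance, with and without time--reversal symmetry, to leading
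order in $N=W_1+W_2$. In zero field the problem is known to reduce to the
transmission eigenvalues of the cavity, but in a magnetic field it does not.
We solve the second case for all $W_1$ and $W_2$, at zero bias and with the
scattering matrix in the circular unitary ensemble. The Andreev reflection
eigenvalues are distributed exactly as the transmission eigenvalues of two
independent cavities in series with \emph{real orthogonal} scattering matrices.
They repel linearly, and their joint density is given by a Gauss hypergeometric
function of matrix argument. The exact average conductance is obtained from the
leading--order formula by replacing $W_1/N$ with a beta--distributed variable
and averaging. The leading--order formula is therefore always too large, by less
than $e^2/h$. The distribution follows from an identity between the spherical
functions of $U(m,m)$ and $O(m,m+1)$, which applies to any isotropic conductor
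of the unitary class.
\end{abstract}

\section{Introduction}

Below the gap, current passes from a normal conductor into a superconductor by
Andreev reflection, which turns electrons into holes. In a phase--coherent sample
the holes are scattered by the same potential as the electrons, and the
conductance becomes very sensitive to a magnetic field. The simplest model of
this effect is a chaotic cavity with a random scattering matrix, attached to the
superconductor by $W_1$ modes and to a normal electrode by $W_2$ modes. Put
$N=W_1+W_2$ and $n_s=W_1/N$. By summing planar diagrams, Argaman and Zee
\cite{AZ} obtained, to leading order in $N$,
\begin{align}
\av{\sigma_{NS}}&\simeq\frac{2e^2}{h}\,N\Bigl(1-\frac1{\sqrt{1+4n_s-4n_s^2}}\Bigr)
&&\text{in zero field},\label{AZ0}\\
\av{\sigma_{NS}}&\simeq\frac{4e^2}{h}\,N\,\frac{n_s(1-n_s)}{1+n_s}
&&\text{with the symmetry broken}.\label{AZB}
\end{align}

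The two halves of this result are understood to very different degrees. In zero
field each Andreev reflection eigenvalue is a function of one transmission
eigenvalue, $R_j=T_j^2/(2-T_j)^2$ \cite{Been92}, and the joint density of the
$T_j$ is known for all $N$ \cite{BM,JPB,RMP}. This settles the finite--$N$
version of Eq.~\eqref{AZ0}, and even large deviations have been studied
\cite{Damle}. In a field the $R_j$ depend on eigenvectors as well. Brouwer and
Beenakker computed the mean and the variance of the conductance through order
$N^0$ \cite{BBwl,BBucf,BB}. Large--$N$ results also exist for the dependence on
field and voltage \cite{Clerk} and for the mean density of the $R_j$ \cite{SBN}.
As far as we know, exact distributions in a field were available only at two
extremes. With single--mode leads the eigenvectors drop out \cite{Gopar}. For
$W_1\to\infty$ one uses the circular ensemble of class C \cite{AltZirn}, in which
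the density is proportional to $\prod_{i<j}|R_i-R_j|$ \cite{Khay,BDWA}.

The aim of this paper is to solve the problem in a field for all $W_1$ and $W_2$,
with ideal leads, zero bias and fully broken time--reversal symmetry.
Theorem~\ref{thm:law} gives the normalized joint density of the $R_j$, and hence
the full distribution of the conductance. Theorem~\ref{thm:mean} replaces
Eq.~\eqref{AZB} by the identity
\begin{equation}\label{headline}
\av{\sigma_{NS}}=\frac{4e^2}{h}\,N\int_0^1\frac{\xi(1-\xi)}{1+\xi}\,
\frac{\xi^{W_1-1}(1-\xi)^{W_2-1}}{B(W_1,W_2)}\,d\xi ,
\end{equation}
where $B$ is the beta function. We add nothing to the zero--field theory, but
together with it Eq.~\eqref{headline} gives the exact difference between the
conductances \eqref{AZ0} and \eqref{AZB}.

To leading order the junction behaves as two independent cavities in series, one
for the electrons and one for the holes \cite{AZ}. In fact the two are mirror
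images, and Brouwer and Beenakker argued that this reflection symmetry takes over
the role of time reversal in the conductance fluctuations \cite{BBucf}. We find
that the picture of two \emph{independent} cavities becomes exact if their
scattering matrices are taken to be real and the mode numbers are adjusted. For
$W_1\le W_2$, one matrix from $U(N)$ and its complex conjugate may be traded for
independent matrices from $O(N+1)$ and $O(N+2)$. This is a case of a general
relation between the $R_j$ and the $T_j$ (Theorem~\ref{thm:main}), which does in
a field what $R_j=T_j^2/(2-T_j)^2$ does in zero field.

Our method is harmonic analysis on groups of transfer matrices. Its use in
transport goes back to H\"uffmann \cite{Huff}, and Wang and Wolfs have recently
applied it to products in $U(m,m)$ \cite{WW}. Several ingredients have
mathematical precedents. Radial Laplacians for two commuting involutions are
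known to be of Heckman--Opdam type \cite{HS}, and Lemma~\ref{lem:lap} is an
instance that we compute directly. Relations between the spherical functions of
different groups with doubled parameters occur in the work of Flensted--Jensen
\cite{FJ} and in the quadratic transformations of Rains and Vazirani \cite{RV}.
Lemmas~\ref{lem:cav} and~\ref{lem:closed} are close to Neretin's work on Berezin
kernels and Hua integrals \cite{Ner}. The integral in Lemma~\ref{lem:series} is
of Faraut--Kor\'anyi type \cite{FK}, and similar averages arise for non--ideal
leads \cite{Vidal}. What we believe to be new is Theorem~\ref{thm:main} and the
solution of the junction in a field.

The model is defined in the next subsection. Section~II develops the general
formalism, and Section~III applies it to the cavity and compares the results
with earlier ones. Section~IV contains conclusions, and an integrability estimate
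is left to the Appendix.

\subsection*{Preliminaries}

We write $m=W_1\ge1$, $n=W_2\ge1$ and $p=\min(m,n)$. A star denotes entrywise
complex conjugation and $\eqd$ denotes equality in law. Electrons are scattered by
the unitary matrix
\[
S=\begin{pmatrix}r&t'\\ t&r'\end{pmatrix},
\]
whose $m\times m$ block $r$ describes reflection back to the superconductor.
Holes are scattered by a matrix $\tilde S$ with blocks $\tilde r$, $\tilde t$,
and so on. Summing over repeated Andreev reflections gives \cite{Been92,AZ}
\begin{equation}\label{Teh}
T_{eh}=i\,\tilde t\,(1+r\tilde r)^{-1}t',\qquad
\sigma_{NS}=\frac{4e^2}{h}\,g,\qquad g=\tr T_{eh}T_{eh}^\dagger .
\end{equation}
We consider two ensembles.
\begin{itemize}
\item[(i)] \emph{Magnetic field, zero bias.} $S$ is Haar distributed on $U(N)$
and $\tilde S=S^*$.
\item[(ii)] \emph{Magnetic field and bias.} $S$ and $\tilde S$ are independent
and Haar distributed on $U(N)$.
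\end{itemize}
Our subject is (i). Ensemble (ii) is the simpler model from which
Eq.~\eqref{AZB} was computed in Ref.~\cite{AZ}, and we carry it along for
comparison. It describes an ordinary double dot, for which see also
Refs.~\cite{FP,Dheer}.

The Andreev reflection eigenvalues are those of $T_{eh}T_{eh}^\dagger$. By
unitarity, they agree up to zeros with the squared singular values
$R=(R_1,\dots,R_m)$ of
\begin{equation}\label{Rdef}
(1-\tilde r^\dagger\tilde r)^{1/2}(1+r\tilde r)^{-1}(1-rr^\dagger)^{1/2}.
\end{equation}
When $\tilde r=r^*$ we write $R=R(r)$. The inverse exists almost surely, since
$\det(1+r\tilde r)$ is real analytic on a connected group and is nonzero at
$S=\tilde S=1$. Lists of eigenvalues are unordered unless stated otherwise.

\section{Spherical functions for random reflection matrices}

In the first subsection we attach to each set of transmission eigenvalues a random
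vector that multiplies when conductors are put in series. In the second we show
that Andreev reflection squares this vector and replaces complex matrices by real
ones. In the third we compute the vector for a cavity.

\subsection{Generalities}

Real matrices ($\beta=1$) and complex matrices ($\beta=2$) are treated together,
with $\delta=2-\beta$. For $\beta=1$, ``unitary'' means real orthogonal; the
circular orthogonal ensemble is not involved. Let $\mathcal B$ be the ball of
$m\times(m+\delta)$ matrices $z$ of operator norm less than one. The group
$O(m,m+1)$ or $U(m,m)$ of transfer matrices $M$ acts on it by
$M\cdot z=(M_{11}z+M_{12})(M_{21}z+M_{22})^{-1}$. The stabilizer $K$ of $0$
consists of the block--diagonal unitary matrices, and
\[
M_z=\begin{pmatrix}1&z\\ z^\dagger&1\end{pmatrix}
\begin{pmatrix}(1-zz^\dagger)^{-1/2}&0\\0&(1-z^\dagger z)^{-1/2}\end{pmatrix}
=M_{-z}^{-1}
\]
sends $0$ to $z$. The transmission eigenvalues $T(z)$ are the eigenvalues of
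$1-zz^\dagger$. Their reciprocals $y_j=1/T_j$ are the squared singular values of
$M_{11}$, for any $M$ with $M\cdot0=z$. Two conductors in series have the
reflection matrix
\[
z\star z'=M_z\cdot z'
=z+(1-zz^\dagger)^{1/2}z'(1+z^\dagger z')^{-1}(1-z^\dagger z)^{1/2}.
\]
Inverting $(M_zM_{z'})_{11}$ shows that $T(z\star z')$ consists of the squared
singular values of
\begin{equation}\label{series}
(1-z'z'^\dagger)^{1/2}(1+zz'^\dagger)^{-1}(1-zz^\dagger)^{1/2}.
\end{equation}
Thus $R=T(r\star\tilde r^\dagger)$ when $r,\tilde r\in\mathcal B$, and by
continuity $R_j\le1$ whenever Eq.~\eqref{Rdef} is defined.

For $T\in[0,1]^m$, an \emph{isotropic} matrix with transmission eigenvalues $T$
is $z=u\,(\sqrt{1-T},\,0)\,v$. Here $u$ and $v$ are independent Haar unitary
matrices, and the zero column is present only for $\beta=1$. Let $E$ consist of
the first $m$ columns of the unit matrix of size $m+\delta$, and define the matrix
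Poisson kernel
\begin{equation}\label{P}
P(z)=(1-zE)^{-1}(1-zz^\dagger)(1-E^\dagger z^\dagger)^{-1}.
\end{equation}
Let $\D_\beta(T)=(D_1,\dots,D_m)$ be the random vector of leading principal
minors of $P(z)$. If $T$ is random, $u$ and $v$ are taken independent of it.
Products of such vectors are taken componentwise, with independent factors, while
$\D^2$ means $(D_1^2,\dots,D_m^2)$.

The inverse in Eq.~\eqref{P} exists almost surely, even if some $T_j$ vanish. For
fixed $u$, the determinant of $1-zE$ is analytic in $vE$, which ranges over a
connected manifold, and it is positive at $vE=-Eu^\dagger$. Using the same $u,v$
for all $T$, we see that the law of $\D_\beta(T)$ is continuous on $[0,1]^m$.
Moreover, the law of $P(z)$ is invariant under unitary conjugation. Hence, almost
surely,
\begin{equation}\label{rank}
D_j>0\iff\text{at least $j$ entries of $T$ are nonzero}.
\end{equation}

For $T\in(0,1]^m$ and $\lambda\in\mathbb C^m$, define the pivots
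$\pi_j=D_j/D_{j-1}$, with $D_0=1$, and
\[
\Phi^{(\beta)}_\lambda(T)=\Bigl\langle\prod_{j=1}^m\pi_j^{\lambda_j}\Bigr\rangle .
\]
This is Harish--Chandra's integral for the spherical functions of $\mathcal B$.
Indeed, the columns of $\binom1E$ span a maximal null subspace of the indefinite
form, and for $M\cdot0=z$
\begin{equation}\label{Q}
Q:=P(z)^{-1}=\tfrac12\Bigl[M^{-1}\tbinom1E\Bigr]^\dagger\Bigl[M^{-1}\tbinom1E\Bigr].
\end{equation}
The trailing principal minors of $Q$, which are
$Q_k=(\pi_m\pi_{m-1}\cdots\pi_{m-k+1})^{-1}$, therefore give the abelian factor
in the Iwasawa decomposition. We use the following standard facts
\cite{Helg,Gang}.
\begin{itemize}
\item[(a)] For independent isotropic $z,z'\in\mathcal B$ one has
$\av{\Phi_\lambda(T(z\star z'))}=\Phi_\lambda(T)\Phi_\lambda(T')$. Taking
$\lambda$ imaginary gives
$\D_\beta(T(z\star z'))\eqd\D_\beta(T)\,\D_\beta(T')$.
\item[(b)] The $\Phi_\lambda$ with
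$\operatorname{Re}\lambda_j=\frac\beta2(j-\frac12)$ are bounded by one, and their
averages determine the law of a random $T\in(0,1]^m$. Hence the law of
$\D_\beta(T)$ determines that of $T$.
\item[(c)] In the variables $y_j=1/T_j$, the radial part of the invariant
Laplacian is
\[
L_\beta=\sum_j\Bigl[y_j(y_j-1)\partial_j^2
+\Bigl(y_j+\frac\beta2(y_j-1)
+\beta\sum_{k\ne j}\frac{y_j(y_j-1)}{y_j-y_k}\Bigr)\partial_j\Bigr],
\]
and $L_\beta\Phi_\lambda=\sum_j\lambda_j\bigl(\lambda_j-\beta(j-\frac12)\bigr)\Phi_\lambda$.
\end{itemize}

For a partition $\kappa$ with at most $m$ parts, put $\kappa_{m+1}=0$ and
\begin{equation}\label{Psi}
\Psi^{(\beta)}_\kappa(y)=\Bigl\langle\prod_{k=1}^mQ_k^{\kappa_k-\kappa_{k+1}}\Bigr\rangle,
\qquad
\epsilon_\beta(\kappa)=\sum_j\kappa_j\bigl(\kappa_j+\beta(m-j+\tfrac12)\bigr).
\end{equation}
This is $\Phi_\lambda$ with $\lambda_{m+1-j}=-\kappa_j$. It equals one at
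$y=(1,\dots,1)$, and its eigenvalue is $\epsilon_\beta(\kappa)$. These functions
are the multivariate Jacobi polynomials, and we need the following
characterization of them.

\begin{lemma}\label{lem:poly}
$\Psi_\kappa$ is a symmetric polynomial, bounded by a constant times
$y^\kappa=\prod_jy_j^{\kappa_j}$ on $y_1\ge\dots\ge y_m\ge1$. Any symmetric
polynomial $f$ with such a bound and with $L_\beta f=\epsilon_\beta(\kappa)f$ is a
multiple of $\Psi_\kappa$.
\end{lemma}

\begin{proof}
By multiplying on both sides with elements of $K$, any $M$ can be brought to the
form $\bigl(\begin{smallmatrix}c&b\\ b&c\end{smallmatrix}\bigr)\oplus1_\delta$,
where $c$ and $b$ are real and diagonal and $c_j^2=1+b_j^2=y_j$. Such
multiplications also permute the indices and change the sign of any one $b_j$ or
$c_j$. Therefore
\begin{equation}\label{biinv}
\text{a $K$--bi--invariant polynomial in $M,M^*$ is a symmetric polynomial in $y$.}
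\end{equation}
The $m$ largest singular values of $M^{\pm1}$ are $|c_j|+|b_j|$. For ordered $y$
and $k\le m$, the exterior powers thus satisfy
\begin{equation}\label{wedge}
\|\Lambda^kM^{\pm1}\|_{\rm op}^2\le4^k\,y_1\cdots y_k .
\end{equation}
Since $M^{-1}$ is linear in $M^*$, the first assertion follows from
Eqs.~\eqref{Q}, \eqref{biinv} and \eqref{wedge}.

Now multiply $y_1,\dots,y_k$ by a large common factor. The bound on $f$ shows that
each of its monomials $y^\mu$ has
$\mu_1+\dots+\mu_k\le\kappa_1+\dots+\kappa_k$ for all $k$, which we write as
$\mu\le\kappa$. On monomial symmetric functions $L_\beta$ is triangular for this
order, with diagonal entries $\epsilon_\beta(\mu)$. For a partition $\mu<\kappa$,
summation by parts gives
\[
\epsilon_\beta(\kappa)-\epsilon_\beta(\mu)
=\sum_j(\kappa_j-\mu_j)\bigl(\kappa_j+\mu_j+\beta(m-j+\tfrac12)\bigr)>0,
\]
because the second factor is positive and strictly decreasing in $j$. A maximal
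partition occurring in $f\ne0$ has the eigenvalue $\epsilon_\beta(\kappa)$, so it
is $\kappa$. Thus $f$ is determined by its coefficient of $y^\kappa$.
\end{proof}

\subsection{From complex to real matrices}

In this subsection $\mathcal B$ is the complex ball. Its invariant Laplacian, with
radial part $L_2$, is
\[
(\nabla^2F)(M\cdot0)=\Box\,F(Me^{\hat\zeta}\cdot0),\qquad
\hat\zeta=\begin{pmatrix}0&\zeta\\ \zeta^\dagger&0\end{pmatrix},\qquad
\Box=\sum_{j,k}\frac{\partial^2}{\partial\zeta_{jk}\,\partial\zeta_{jk}^*}\Big|_{\zeta=0}.
\]
On functions of $\eta_j(r)=1/R_j(r)$ it acts as the radial Laplacian of the
\emph{real} ball.

\begin{lemma}\label{lem:lap}
For every symmetric polynomial $f$ one has
$\nabla^2[f(\eta(r))]=4(L_1f)(\eta(r))$.
\end{lemma}

\begin{proof}
Let $\tau=\bigl(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr)$, and for
$M\cdot0=r$ put
\begin{equation}\label{W}
W=\tau M^T\tau M\in U(m,m).
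\end{equation}
For $M=M_r$ this is $M_{r^T}M_r$, and $(W_{11}^\dagger)^{-1}$ is the matrix
\eqref{Rdef} with $\tilde r=r^*$. Replacing $M$ by $M\diag(k_1,k_2)$ replaces $W$
by $\diag(k_2^T,k_1^T)\,W\diag(k_1,k_2)$. So for every choice of $M$, the
$\eta_j$ are the eigenvalues of $W_{11}^\dagger W_{11}$.

Since $\tau W$ is symmetric, $W_{21}$ is symmetric and $W_{22}=W_{11}^T$. By
Takagi's factorization we can choose $k_1$ so that $W_{21}=b$ is diagonal and
nonnegative. Then $W_{11}^\dagger W_{11}=1+b^2$, and we can choose $k_2$ so that
$W_{11}=c=(1+b^2)^{1/2}$. The relation
$W_{11}^\dagger W_{12}=W_{21}^\dagger W_{22}$ gives $W_{12}=b$. Thus we may assume
$W=\bigl(\begin{smallmatrix}c&b\\ b&c\end{smallmatrix}\bigr)$ with
$c_j^2=\eta_j$. We may also assume that the $\eta_j$ are distinct, as they are on
a dense set.

Under $M\to Me^{\hat\zeta}$ the matrix $W$ becomes
$e^{\widehat{\zeta^T}}We^{\hat\zeta}$. Its upper left block is
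$c+V+V'+O(\zeta^3)$, where
\[
V=\zeta^Tb+b\zeta^\dagger,\qquad
V'=\tfrac12\zeta^T\zeta^*c+\tfrac12c\,\zeta\zeta^\dagger+\zeta^Tc\,\zeta^\dagger .
\]
Hence $W_{11}^\dagger W_{11}=c^2+A+A'+O(\zeta^3)$, with $A=cV+V^\dagger c$ and
$A'=cV'+V'^\dagger c+V^\dagger V$. We have $\Box V'=(m+1)c$. From
$V_{jk}=b_k\zeta_{kj}+b_j\zeta_{kj}^*$ we get $\Box|V_{jk}|^2=\eta_j+\eta_k-2$
for all $j,k$, and then
\begin{align*}
\Box A'_{jj}&=2(m+1)\eta_j+\sum_{k=1}^m(\eta_j+\eta_k-2),\\
\Box(A_{jj}A_{kk})&=8\eta_j(\eta_j-1)\delta_{jk},\\
\Box|A_{jk}|^2&=(\eta_j+\eta_k)(\eta_j+\eta_k-2)\qquad(j\ne k).
\end{align*}
To second order, $\eta_j$ changes by
$A_{jj}+A'_{jj}+\sum_{k\ne j}|A_{jk}|^2/(\eta_j-\eta_k)$. The second derivatives
of $f$ therefore enter as $4\sum_j\eta_j(\eta_j-1)\partial_j^2f$. The coefficient
of $\partial_jf$ is
\[
2(m+2)\eta_j-2+\sum_{k\ne j}\frac{2\eta_j(\eta_j+\eta_k-2)}{\eta_j-\eta_k}
=6\eta_j-2+4\sum_{k\ne j}\frac{\eta_j(\eta_j-1)}{\eta_j-\eta_k}.
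\]
These are the coefficients of $4L_1$.
\end{proof}

We can now relate $R$ to $T$. It costs nothing to allow a time--reversal
invariant barrier between the conductor and the superconductor. Its reflection
matrix $\gamma$ is symmetric, and $\gamma=0$ for an ideal contact.

\begin{theorem}\label{thm:main}
Let $z$ be an isotropic complex $m\times m$ matrix with transmission eigenvalues
$T\in[0,1]^m$. Let $\gamma=\gamma^T\in\mathcal B$ be fixed, with transmission
eigenvalues $\Gamma_j$, and put $R^0_j=\Gamma_j^2/(2-\Gamma_j)^2$. Then
$R=R(\gamma\star z)$ is defined almost surely, and
\begin{equation}\label{main}
\D_1(R)\eqd\D_1(R^0)\,\D_2(T)^2 .
\end{equation}
If all $T_j$ are positive, this determines the law of $R$, and it reads
$\langle\Phi^{(1)}_\lambda(R)\rangle=\Phi^{(1)}_\lambda(R^0)\,\Phi^{(2)}_{2\lambda}(T)$.
\end{theorem}

\begin{proof}
By Eq.~\eqref{Rdef}, $R(\gamma)=R^0$. Suppose first that all $T_j$ are positive,
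and consider
\[
f=\bigl\langle\Psi^{(1)}_\kappa\bigl(\eta(M_\gamma kM\cdot0)\bigr)\bigr\rangle_{k\in K},
\qquad M\in U(m,m).
\]
A symmetric polynomial in $\eta$ is a polynomial in the entries of
$W_{11}^\dagger W_{11}$. By Eqs.~\eqref{W} and \eqref{biinv}, $f$ is a symmetric
polynomial in the variables $y=1/T$ of $M$. For ordered $\eta$ and $y$,
Eq.~\eqref{wedge} gives
\[
\eta_1\cdots\eta_j=\|\Lambda^jW_{11}\|_{\rm op}^2
\le\|\Lambda^j(M_\gamma kM)\|_{\rm op}^4\le C_\gamma\,(y_1\cdots y_j)^2 ,
\]
so $|f|\le Cy^{2\kappa}$. The Laplacian commutes with the group action, so
Lemma~\ref{lem:lap} gives $L_2f=4\epsilon_1(\kappa)f$. But
$4\epsilon_1(\kappa)=\epsilon_2(2\kappa)$. By Lemma~\ref{lem:poly}, $f$ is a
multiple of $\Psi^{(2)}_{2\kappa}$, and setting $M=1$ fixes the constant:
\[
\bigl\langle\Psi^{(1)}_\kappa(1/R)\bigr\rangle
=\Psi^{(1)}_\kappa(1/R^0)\,\Psi^{(2)}_{2\kappa}(1/T).
\]
In view of Eq.~\eqref{Psi}, the variables $Q_k=D_{m-k}/D_m$ formed from the two
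sides of Eq.~\eqref{main} have the same joint moments. They are bounded, because
$z$ and $\gamma\star z$ stay in compact subsets of $\mathcal B$. Their laws
therefore agree, which proves Eq.~\eqref{main}. The last assertion follows from
fact (b).

For general $T$, put $r=\gamma\star z$. The determinant of $1+rr^*$ is real
analytic in $(u,v)$. It is positive at $u=v=1$, where $r$ is symmetric, and hence
it is nonzero almost surely. Thus $R(\gamma\star\theta z)\to R(r)$ almost surely
as $\theta\uparrow1$. Equation~\eqref{main} passes to the limit because the laws
of $\D_1$ and $\D_2$ are continuous on $[0,1]^m$.
\end{proof}

\subsection{Cavities, closed channels and series connection}

We return to general $\beta$. Let $z$ be the upper left $m\times(m+\delta)$ corner
of a Haar unitary matrix $U$ of size $m+n+\delta$, and put $T^{m,n}=T(z)$. This
corner is isotropic. We have $1-zz^\dagger=t't'^\dagger$, where $t'$ is the upper
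right $m\times n$ block of $U$. Consequently $T^{m,n}$ has $p=\min(m,n)$ nonzero
entries, and their law is symmetric in $m$ and $n$. For $k\ge p$ and
$\lambda\in(i\mathbb R)^p$, define the nowhere vanishing function
\begin{equation}\label{G}
G^{(\beta)}_k(\lambda)=\prod_{j=1}^p
\frac{\Gamma\bigl(\frac\beta2(k-j+1)+\lambda_j\bigr)\,
\Gamma\bigl(\frac\beta2(k+j)-\lambda_j\bigr)}
{\Gamma\bigl(\frac\beta2(k-j+1)\bigr)\,\Gamma\bigl(\frac\beta2(k+j)\bigr)} .
\end{equation}

\begin{lemma}\label{lem:cav}
For all $m,n\ge1$, the first $p$ pivots of $\D_\beta(T^{m,n})$ satisfy
$\langle\prod_{j\le p}\pi_j^{\lambda_j}\rangle=G^{(\beta)}_n(\lambda)$.
\end{lemma}

\begin{proof}
We use Cayley coordinates, $U=1-2(1+H)^{-1}$ with $H^\dagger=-H$. Haar measure
has density proportional to $|\det(1+H)|^{-\beta N}$, where $N=m+n$ \cite{Hua}.
For $\beta=1$ this covers one component of the orthogonal group, on which the
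first $m$ rows have the same law as on the whole group. Split off the first $m$
indices:
\[
H=\begin{pmatrix}H_1&V\\-V^\dagger&H_2\end{pmatrix},\qquad
\tilde Y:=(1-U_{11})^{-1}U_{12}=V(1+H_2)^{-1}.
\]
Then $P(z)=YY^\dagger$, where $Y$ consists of the last $n$ columns of $\tilde Y$.
With $A=1+\tilde Y\tilde Y^\dagger$ we have
\[
\det(1+H)=\det(1+H_2)\,\det(A+H_1-\tilde YH_2\tilde Y^\dagger).
\]
The Jacobian of $V\to\tilde Y$ depends only on $H_2$. The substitution
$H_1=\tilde YH_2\tilde Y^\dagger+A^{1/2}H_1'A^{1/2}$ has Jacobian
$(\det A)^{\beta(m-\delta)/2}$. After these changes the density factorizes, and
that of $\tilde Y$ is proportional to $(\det A)^{-\beta(N+n+\delta)/2}$. For
$\beta=1$, integrating out the first column raises the exponent by $\frac12$. In
both cases $Y$ has density proportional to $\det(1+YY^\dagger)^{-\beta(N+n)/2}$.

Let $\mathcal G$ be an $m\times n$ matrix with density proportional to
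$e^{-\tr\mathcal G\mathcal G^\dagger}$. Let $C^\dagger C$, with $C$ lower
triangular, be an independent $m\times m$ Wishart matrix with $N$ degrees of
freedom and the same normalization. Given $C$, the matrix $C^{-1}\mathcal G$ has
density proportional to
$\det(C^\dagger C)^{\beta n/2}e^{-\tr C^\dagger CYY^\dagger}$. Averaging over $C$
shows that $Y\eqd C^{-1}\mathcal G$. The $j$th pivot of $YY^\dagger$ is then the
$j$th pivot of $\mathcal G\mathcal G^\dagger$ divided by $|C_{jj}|^2$. By
Bartlett's decomposition \cite{Muir}, these numerators and denominators are
independent gamma variables for $j\le p$, with shapes $\frac\beta2(n-j+1)$ and
$\frac\beta2(n+j)$.
\end{proof}

For $m>n$ the cavity has $m-n$ fully reflected channels. They contribute a factor
that does not depend on the other eigenvalues.

\begin{lemma}\label{lem:closed}
Let $m>n$. There is a function $\chi$ on $(i\mathbb R)^n$, depending only on
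$m,n,\beta$, such that for every $T\in(0,1]^n$ the first $n$ pivots of
$\D_\beta(T,0,\dots,0)$, with $m-n$ zeros, satisfy
$\langle\prod_{j\le n}\pi_j^{\lambda_j}\rangle=\chi(\lambda)\,\Phi_\lambda(T)$.
Here $\Phi_\lambda$ is the spherical function in $n$ variables.
\end{lemma}

\begin{proof}
Write $z=u(1_{m-n}\oplus z')v$, where $z'$ is an isotropic $n\times(n+\delta)$
matrix with transmission eigenvalues $T$, independent of $u$ and $v$. Put
\[
J=\binom0{1_n},\qquad Y_0=\bigl[u^\dagger-(1_{m-n}\oplus0)vE\bigr]^{-1}J,\qquad
vEY_0=\binom\Xi\Theta,
\]
where $\Xi$ has $m-n$ rows. By the definition of $Y_0$ we have
$u^\dagger Y_0=\binom\Xi1$. Both $u^\dagger$ and $vE$ are isometries, so
$\Theta^\dagger\Theta=1$. Furthermore
$[u^\dagger-(1\oplus z')vE]Y_0=J(1-z'\Theta)$, which gives
\[
P(z)=Y_0P'Y_0^\dagger,\qquad
P'=(1-z'\Theta)^{-1}(1-z'z'^\dagger)(1-\Theta^\dagger z'^\dagger)^{-1}.
\]
Given $u$ and $v$, the matrix $P'$ has the law of $P(z')$, because $z'$ is
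isotropic. The top $n\times n$ block of $Y_0$ is almost surely invertible, by
Eq.~\eqref{rank} for $z'=0$. Factor it as $CO$, with $C$ lower triangular and $O$
unitary. For $j\le n$, the $j$th pivot of $P(z)$ is $|C_{jj}|^2$ times that of
$OP'O^\dagger$, and the latter matrix again has the conditional law of $P(z')$.
So we may take $\chi(\lambda)=\langle\prod_j|C_{jj}|^{2\lambda_j}\rangle$.
\end{proof}

Finally we put two cavities in series. The answer involves the Gauss function of
$p$ variables \cite{James,Muir},
\[
{}_2F_1(a,b;c;x)=\sum_\kappa\frac{[a]_\kappa[b]_\kappa}{[c]_\kappa}\,
\frac{C_\kappa(x)}{|\kappa|!},\qquad
[a]_\kappa=\prod_i\bigl(a-\tfrac\beta2(i-1)\bigr)_{\kappa_i}.
\]
The sum runs over partitions with at most $p$ parts, and $(a)_k$ is the rising
factorial. The $C_\kappa$ are zonal polynomials for $\beta=1$ and multiples of
Schur polynomials for $\beta=2$, normalized by
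$\sum_{|\kappa|=k}C_\kappa(x)=(\sum_jx_j)^k$. We also need Selberg's integral
\begin{align*}
Z(\alpha)&=\int_{[0,1]^p}\prod_{i<j}|T_i-T_j|^\beta
\prod_jT_j^{\beta(\alpha-2p-\delta)/2}\,dT\\
&=\prod_{j=1}^p
\frac{\Gamma\bigl(\frac\beta2(\alpha-2p+j)\bigr)\,\Gamma\bigl(1+\frac\beta2(j-1)\bigr)\,
\Gamma\bigl(1+\frac\beta2j\bigr)}
{\Gamma\bigl(1+\frac\beta2(\alpha-p+j-1)\bigr)\,\Gamma\bigl(1+\frac\beta2\bigr)} .
\end{align*}

\begin{lemma}\label{lem:series}
Let $z,z'$ be the $p\times(p+\delta)$ corners of independent Haar unitary
matrices of sizes $N+\delta$ and $N'+\delta$, where $N,N'\ge2p$. Then
$T(z\star z')$ has the density
\[
\frac{Z(N+N')}{Z(N)Z(N')}\prod_{i<j}|T_i-T_j|^\beta
\prod_jT_j^{\beta(N'-2p-\delta)/2}\;
{}_2F_1\Bigl(\tfrac\beta2N',\tfrac\beta2(N'+\delta);\tfrac\beta2(N+N'+\delta);1-T\Bigr).
\]
\end{lemma}

\begin{proof}
Let $d\mu\propto\det(1-zz^\dagger)^{-\beta(2p+\delta)/2}dz$ be the invariant
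measure on the ball. We normalize it so that its radial part is
$\prod_{i<j}|T_i-T_j|^\beta\prod_jT_j^{-\beta(2p+\delta)/2}dT$. The corner $z$ has
the law $\det(1-zz^\dagger)^{\beta N/2}d\mu/Z(N)$ \cite{Ner,Forr}, and likewise
for $z'$. Put $w=z\star z'$, so that $z'=(-z)\star w$. By Eq.~\eqref{series},
\[
\det(1-z'z'^\dagger)=\det(1-zz^\dagger)\det(1-ww^\dagger)\,|\det(1-zw^\dagger)|^{-2}.
\]
Integrating over $z$, we find that the density of $w$ with respect to $\mu$ is
\[
\frac{Z(N+N')}{Z(N)Z(N')}\,\det(1-ww^\dagger)^{\beta N'/2}
\av{|\det(1-UA)|^{-\beta N'}} .
\]
Here $U$ is Haar unitary of size $\ell=N+N'+\delta$, and $A$ is $w^\dagger$ padded
with zeros to size $\ell\times\ell$. Expand in Schur functions \cite{Mac}:
\[
\det(1-UA)^{-N'}=\sum_\nu\{N'\}_\nu\,\frac{s_\nu(UA)}{h_\nu},\qquad
\{a\}_\nu=\prod_i(a-i+1)_{\nu_i},
\]
where $h_\nu$ is the product of the hook lengths. Summed by degree, the series
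converges uniformly in $U$.

For $\beta=2$, Schur orthogonality gives
$\av{s_\nu(UA)s_\kappa(UA)^*}=\delta_{\nu\kappa}\,h_\nu s_\nu(A^\dagger A)/\{\ell\}_\nu$,
and $s_\nu/h_\nu=C_\nu/|\nu|!$. The average is therefore
${}_2F_1(N',N';\ell;ww^\dagger)$.

For $\beta=1$, James's formula \cite{James,Mac} states that $\av{s_\nu(UA)}$
vanishes unless $\nu=2\kappa$, and that
\[
\frac{\av{s_{2\kappa}(UA)}}{h_{2\kappa}}
=\frac{C_\kappa(A^TA)}{4^{|\kappa|}\,|\kappa|!\,[\ell/2]_\kappa}.
\]
Since $\{N'\}_{2\kappa}=4^{|\kappa|}[N'/2]_\kappa[(N'+1)/2]_\kappa$, the average
is ${}_2F_1\bigl(\frac{N'}2,\frac{N'+1}2;\frac\ell2;ww^T\bigr)$.
\end{proof}

\section{Application to a single cavity}

We now return to the junction with ideal leads, and begin with the distribution of
the Andreev reflection eigenvalues. Recall that $m=W_1$, $n=W_2$ and
$p=\min(m,n)$.

\begin{theorem}\label{thm:law}
Let $m,n\ge1$. Put $\beta=1$ in ensemble {\rm(i)} and $\beta=2$ in ensemble
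{\rm(ii)}, and let $\delta=2-\beta$ and $N'=n+p+\delta$. Almost surely, exactly
$p$ Andreev reflection eigenvalues are nonzero. They have the law of
$T(z\star z')$, where $z,z'$ are the $p\times(p+\delta)$ corners of independent
Haar matrices. These are taken from $O(N+1)$ and $O(N'+1)$ in case {\rm(i)}, and
from $U(N)$ and $U(N')$ in case {\rm(ii)}. The joint density on $(0,1)^p$ is
\begin{align}
{\rm(i)}\quad&\frac{Z(N+N')}{Z(N)Z(N')}\prod_{i<j}|R_i-R_j|\prod_jR_j^{(n-p)/2}\;
{}_2F_1\Bigl(\frac{N'}2,\frac{N'+1}2;\frac{N+N'+1}2;1-R\Bigr),\label{lawi}\\
{\rm(ii)}\quad&\frac{Z(N+N')}{Z(N)Z(N')}\prod_{i<j}(R_i-R_j)^2\prod_jR_j^{\,n-p}\;
{}_2F_1(N',N';N+N';1-R),\label{lawii}
\end{align}
with $Z$ and ${}_2F_1$ taken at the corresponding value of $\beta$.
\end{theorem}

\begin{proof}
In case (i) we apply Theorem~\ref{thm:main} with $\gamma=0$, conditionally on
$T(r)$. Then $\D_1(R^0)=(1,\dots,1)$, and so $\D_1(R)\eqd\D_2(T(r))^2$. In case
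(ii) we apply fact (a) to $\theta r$ and $\theta\tilde r^\dagger$ and let
$\theta\uparrow1$. This gives $\D_2(R)\eqd\D_2(T(r))\,\D_2(T(\tilde r))$. In both
cases Eq.~\eqref{rank} shows that $R$ has exactly $p$ nonzero entries, which we
call $R^+$.

The duplication formula for the gamma function, applied to Eq.~\eqref{G}, gives
\[
G^{(2)}_n(2\lambda)=G^{(1)}_n(\lambda)\,G^{(1)}_{n+1}(\lambda),
\]
since the factors $4^{\pm\lambda_j}$ cancel. By Lemma~\ref{lem:cav}, the first $p$
pivots of $\D_\beta(R)$ therefore satisfy in both cases
\begin{equation}\label{GG}
\Bigl\langle\prod_{j\le p}\pi_j^{\lambda_j}\Bigr\rangle
=G^{(\beta)}_n(\lambda)\,G^{(\beta)}_{n+\delta}(\lambda).
\end{equation}
If $m\le n$, the left side is $\av{\Phi_\lambda(R^+)}$. If $m>n$, it is
$\chi(\lambda)\av{\Phi_\lambda(R^+)}$ by Lemma~\ref{lem:closed}. To find $\chi$,
apply that lemma to $T^{m,n}$, whose nonzero entries have the law of $T^{n,m}$.
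Lemma~\ref{lem:cav} then gives $G_n=\chi\,G_m$. For all $m$ and $n$ we conclude
that
\[
\av{\Phi_\lambda(R^+)}=G^{(\beta)}_{N-p}(\lambda)\,G^{(\beta)}_{N'-p}(\lambda),
\qquad\lambda\in(i\mathbb R)^p .
\]
By Lemma~\ref{lem:cav} and fact (a), the right side equals
$\av{\Phi_\lambda(T(z\star z'))}$. Hence
$\D_\beta(R^+)\eqd\D_\beta(T(z\star z'))$, and fact (b) gives
$R^+\eqd T(z\star z')$. The densities follow from Lemma~\ref{lem:series}.
\end{proof}

The hypergeometric factors are analytic and at least one on $(0,1]^p$. The
repulsion is thus linear in a field and quadratic when a bias is added, although
both ensembles lead to Eq.~\eqref{AZB}.

The average conductance is most easily found by a separate argument.

\begin{theorem}\label{thm:mean}
In ensemble {\rm(i)}, Eq.~\eqref{headline} holds for all $m,n\ge1$. That is, if
$\xi$ has the density $\xi^{m-1}(1-\xi)^{n-1}/B(m,n)$ on $(0,1)$, then
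\begin{equation}\label{mean}
\av g=N\av{\frac{\xi(1-\xi)}{1+\xi}}.
\end{equation}
The leading--order value \eqref{AZB} exceeds $\av{\sigma_{NS}}$ by an amount
strictly between $0$ and $e^2/h$.
\end{theorem}

\begin{proof}
Let $0<\theta<1$, $\rho=\sqrt\theta\,r$ and $X=(1+\rho\rho^*)^{-1}$, and let
$\|\cdot\|$ be the Hilbert--Schmidt norm. The quantity
\[
g_\theta=\sum_jR_j(\rho)=\|X\|^2-\|X\rho\|^2-\|\rho^*X\|^2+\|\rho^*X\rho\|^2
\]
lies in $[0,m]$ and tends to $g$ almost surely as $\theta\uparrow1$. We have
$\rho^*X=(X\rho)^*$ and $\rho^*X\rho=1-X^*$, and $\tr X$ is real. Together with
$rr^\dagger+t't'^\dagger=1$, this gives
\begin{equation}\label{gtheta}
g_\theta=2\theta\|Xt'\|^2+2\tr(1-X)-m+2(1-\theta)\|X\|^2 .
\end{equation}
The average of the last term tends to zero, as shown in the Appendix.

The first term is reduced to the second by a Schwinger--Dyson equation. For a
complex matrix $A$, let $\partial$ be the derivation with $\partial S=SA$ and
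$\partial S^*=-S^*A^T$. Then $\av{\partial f}=0$ for every smooth $f$. This is the
invariance of Haar measure when $A^\dagger=-A$, and it extends to all $A$ by
complex linearity. Take $A=e_ae_j^T$ with $j\le m<a$, and label the columns $t'_a$
of $t'$ by $a$. Then $\partial r=t'_ae_j^T$, $\partial r^*=0$ and
$\partial t'^*_a=-r^*e_j$. It follows that $\partial(Xr)=X(\partial r)X^*$, and
\[
\partial\,(Xr\,t'^*)_{ja}=|(Xt')_{ja}|^2-(Xrr^*)_{jj}.
\]
Summing over $j$ and $a$ and averaging, we obtain
\begin{equation}\label{SD}
\theta\av{\|Xt'\|^2}=n\av{\tr(1-X)} .
\end{equation}

It remains to compute $\av{\tr(1-X)}$. Let $\Pi$ project on the first $m$ modes.
Let $\varrho$ be the polynomial representation of $GL(N)$ with character $s_\nu$,
in a basis in which it is unitary on $U(N)$ and real on real matrices. Then
$s_\nu(rr^*)=\tr[\varrho(\Pi)\varrho(S)\varrho(\Pi)\varrho(S)^*]$, and
$\varrho(\Pi)$ is a real orthogonal projection. Schur orthogonality gives
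\[
\av{s_\nu(rr^*)}=\frac{\tr[\varrho(\Pi)\varrho(\Pi)^T]}{\dim\varrho}
=\frac{s_\nu(1^m)}{s_\nu(1^N)} .
\]
For a hook $\nu=(i+1,1^j)$ with $j<m$, this ratio is
\[
\frac{(m)_{i+1}}{(N)_{i+1}}\;\frac{(m-1)\cdots(m-j)}{(N-1)\cdots(N-j)}
=\av{\xi^{i+1}}\binom{N-1-j}{n}\Big/\binom{N-1}{n},
\]
while hooks with $j\ge m$ vanish on $m\times m$ matrices. The power sums are
$\tr(rr^*)^k=\sum_{i+j+1=k}(-1)^js_{(i+1,1^j)}(rr^*)$. Inserting this in the
geometric series for $X$, we find that the sums over $i$ and $j$ separate:
\[
\av{\tr(1-X)}=\av{\frac{\theta\xi}{1+\theta\xi}}
\sum_{j=0}^{m-1}\theta^j\binom{N-1-j}{n}\Big/\binom{N-1}{n}.
\]
At $\theta=1$ the last sum is $\binom N{n+1}\big/\binom{N-1}n=N/(n+1)$.
Equations~\eqref{gtheta} and \eqref{SD} now give
$\av g=2N\av{\xi/(1+\xi)}-m$. Since $m=N\av\xi$, this is Eq.~\eqref{mean}.

Finally, $\xi(1-\xi)/(1+\xi)=2-\xi-2/(1+\xi)$ and $\av\xi=n_s$, so
\begin{equation}\label{error}
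N\frac{n_s(1-n_s)}{1+n_s}-\av g
=\frac{2N}{(1+n_s)^2}\av{\frac{(\xi-n_s)^2}{1+\xi}} .
\end{equation}
The variance of $\xi$ is $n_s(1-n_s)/(N+1)$. The right side is thus positive and
smaller than $2n_s(1-n_s)/(1+n_s)^2\le\frac14$.
\end{proof}

Expanding $1/(1+\xi)$ about $n_s$ in Eq.~\eqref{error} gives a convergent series in
the central moments of $\xi$, and with it all orders in $1/N$. The first terms are
\[
\av g=N\frac{n_s(1-n_s)}{1+n_s}-\frac{2n_s(1-n_s)}{(1+n_s)^3}
+\frac{6n_s(1-n_s)^2}{N(1+n_s)^5}+O(N^{-2}).
\]
The second term is the weak localization that survives a magnetic field, an
effect found in Refs.~\cite{BBwl,BB}.

The two exact distributions mentioned in the introduction are recovered from
Eq.~\eqref{lawi}. For $m=n=1$ it reduces to $R^{-1/2}(1+\sqrt R)^{-2}$, in
agreement with Ref.~\cite{Gopar}. For $m\to\infty$ at fixed $n$ we have
$N'=2n+1$, and the hypergeometric factor decreases to one. This leaves the
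class~C density proportional to $\prod_{i<j}|R_i-R_j|$ \cite{Khay,BDWA}.

Theorems~\ref{thm:law} and~\ref{thm:mean} were proved independently, so they also
check each other. For $m=2$ and $n=1$ the density is
$\frac25\,{}_2F_1(\frac32,2;\frac72;1-R)$. Its mean is
\[
\sum_{k\ge0}\frac{12}{(2k+3)(2k+4)(2k+5)}=12\ln2-8,
\]
and Eq.~\eqref{mean} gives the same number.

For narrow leads the exact theory can reverse the predicted sign of the
magnetoconductance. Take $W_1=4$ and $W_2=1$. According to Eqs.~\eqref{AZ0} and
\eqref{AZB}, a field should lower $\av g$ from $0.548$ to $0.444$. In zero field
the single transmission eigenvalue has density $2T$ \cite{RMP}, which gives
$\av g=17-24\ln2\approx0.364$. By Eq.~\eqref{mean}, the field raises this to
$40\ln2-\frac{82}3\approx0.393$.

\section{Conclusions and outlook}

For a chaotic junction with ideal leads, at zero bias and with time--reversal
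symmetry fully broken, we have found the joint law of the Andreev reflection
eigenvalues and the average conductance for all numbers of modes. The law follows
from Theorem~\ref{thm:main}, which trades the coupling between a complex
reflection matrix and its conjugate for a problem with real matrices.

That theorem is not restricted to cavities. In the
Dorokhov--Mello--Pereyra--Kumar model of an $m$--mode wire in a field, $r$
performs Brownian motion on the ball, with generator $\nabla^2/m$ when length is
measured in mean free paths \cite{RMP,Huff}. By Lemma~\ref{lem:lap}, the
variables $1/R_j$ then obey a closed evolution equation of their own, with
generator $4L_1/m$.

Several problems remain open. We have not treated intermediate fields, a bias in
zero field, or spin--orbit scattering. We have also not reduced the variance and
the higher cumulants of the conductance, which Eq.~\eqref{lawi} determines, to a
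form as simple as Eq.~\eqref{mean}.

\section*{Appendix}

We show that $(1-\theta)\av{\|X\|^2}\to0$ as $\theta\uparrow1$ in
Eq.~\eqref{gtheta}. Put $X_1=(1+rr^*)^{-1}$. From
$\|X\|_{\rm op}\le1/(1-\theta)$ and $X-X_1=(1-\theta)Xrr^*X_1$ we get
$\|X\|\le2\|X_1\|$. Thus $(1-\theta)\|X\|^2$ tends to zero almost surely and is at
most $2\sqrt m\,\|X_1\|$. By dominated convergence it suffices to prove that
$\av{\|X_1\|}<\infty$.

For unitary $u$, the substitution $r\to uru^T$ preserves the law of $r$ and sends
$X_1$ to $uX_1u^\dagger$. So $v^\dagger X_1v$ has the same law for all unit
vectors $v$, and by polarization we need only show that
$\av{|(X_1)_{11}|}<\infty$. This is trivial for $m=1$. For $m>1$, let
$I=\{2,\dots,m\}$, let $I'$ be its complement in $\{1,\dots,N\}$, and put
\[
\Omega=S_{I'I}\,(1+S_{II}^*S_{II})^{-1}S_{II'}^*,\qquad\omega=\Omega_{11}.
\]
The matrix $X_1$ is the upper left block of the inverse of
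$\bigl(\begin{smallmatrix}1&r\\-r^*&1\end{smallmatrix}\bigr)$. Block matrices of
the form $\bigl(\begin{smallmatrix}A&B\\-B^*&A^*\end{smallmatrix}\bigr)$ keep this
form under sums, products and inverses. Eliminating the indices $I$ from both
blocks therefore leaves a Schur complement
$\bigl(\begin{smallmatrix}1+\omega&\alpha\\-\alpha^*&1+\omega^*\end{smallmatrix}\bigr)$
for some number $\alpha$. Hence
\[
|(X_1)_{11}|=\frac{|1+\omega|}{|1+\omega|^2+|\alpha|^2}\le\frac1{|1+\omega|}.
\]

Now $i\Omega^*$ is the matrix $T_{eh}$ of a junction whose superconducting lead
consists of the modes $I$, so $\|\Omega\|_{\rm op}\le1$. The law of $\Omega$ is
invariant under left multiplication by $U(n+1)$. It follows that $\omega\eqd aw$,
where $a\in[0,1]$ and $w$ is one coordinate of an independent uniform unit vector
in $\mathbb C^{n+1}$. The density of $w$ on the unit disc is
$\frac n\pi(1-|w|^2)^{n-1}\le\frac n\pi$. For $a\le\frac12$ we have
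$1/|1+aw|\le2$. For $a>\frac12$ we have $1/|1+aw|\le2/|w+1/a|$, whose integral
over the disc is bounded uniformly in $a$. This completes the proof.

\end{document}
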